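# Locality and Extendability: The Price of Smoothness on the Feasible Domain in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The negative-Bregman-divergence analysis of gradient-variation regret needs the gradients to vary slowly only at the comparator. In return, it assumes that the losses stay convex and smooth on an enlargement of the feasible domain, where the learner never plays. We ask whether this assumption affects the achievable regret, and show that it does. Suppose the losses are convex and $L$-smooth within distance $\rho$ of a $d$-dimensional domain of diameter $D$, and their gradient variation within distance $r$ of the best decision is at most $V$, where $V\ge L^2D^2$. We prove that the minimax regret over $T$ rounds, for the worst domain, is
$$\Theta\Big(D\sqrt V+LD^2\log\big(e+\min\{d,\ T,\ D/(r+\rho)\}\big)\Big).$$
The lower bound holds on the hypercube, even with full information. The upper bound is attained with one gradient per round by an algorithm that knows only the domain. On the Euclidean ball the logarithm disappears. We also show that the margin $G/L$ used in earlier work, where $G$ bounds the gradients, has the smallest possible order.

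## 1. Introduction

In online convex optimization (OCO), a learner repeatedly picks $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ and pays a convex loss $f_t(x_t)$. Its regret against $u\in\mathcal X$ is
$$\mathrm{Reg}_T(u)=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(u).$$
For smooth losses, Chiang et al. (2012) improved the worst-case rate $\sqrt T$ to $\sqrt{V_T}$, where
$$V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2.$$
Zhao et al. (2025) present two routes to such bounds under unknown curvature. UniGrad.Correct relies on the stability of the iterates. UniGrad.Bregman, which builds on Joulani et al. (2020) and Yan et al. (2024), relies on the Bregman divergence left over by linearization. The two routes differ in where they measure variation and where they require smoothness.

### 1.1 Locality: Where the Variation Is Measured

With the convention $f_0\equiv0$, define the *local gradient variation*
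$$V_T(u,r)=\sum_{t=1}^Tv_t^2,\qquad v_t=\sup_{x\in\mathcal X,\ \|x-u\|\le r}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|.$$
At $r=D$ this is $V_T$ plus a first-round term. The one-gradient Bregman proof (Zhao et al., 2025, Theorem 4) uses only $r=0$. Zhao et al. (2026) work with this comparator variation explicitly, and Gao et al. (2026) study the related quantity $\sum_t\|\nabla f_t(u)\|^2$. The gain can be large: in noiseless linear regression, $V_T(u,0)=0$ at the true parameter while $V_T$ can be linear in $T$.

### 1.2 Extendability: Where the Losses Are Smooth

The Bregman route rests on the inequality
$$\|\nabla f(x)-\nabla f(u)\|^2\le2L\,\mathcal D_f(u,x),\qquad \mathcal D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle,\tag{1}$$
which holds for convex $L$-smooth functions on $\mathbb R^d$. To use it, Zhao et al. (2025) impose their assumptions on all points within distance $G/L$ of $\mathcal X$.

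Drori (2018) showed that (1) can fail on a convex subset, by a factor of about $1.03$ in his example. He asked whether the two function classes differ significantly in offline oracle complexity. Yu and Zhao (2026) recently removed the enlargement for the global quantity $V_T$ through a stability argument.

One might therefore suspect that the enlargement is always an artifact of the proof. *Can the behavior of the losses at infeasible points change the minimax regret?*

### 1.3 Our Contributions and Techniques

It can, and we determine by how much. To our knowledge, this is the first separation in minimax regret between losses that are convex and smooth on the domain and losses that are so everywhere.

**Table 1.** Regret for convex losses with $L=D=1$ and variation at most $V\ge1$. Here $\mathcal X_\rho$ is the $\rho$-neighborhood of $\mathcal X$. Iterated logarithms are omitted for earlier work only.

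| Result | Variation measured | Convex and smooth on | Regret |
|---|---|---|---|
| Chiang et al. (2012); Yu and Zhao (2026) | on all of $\mathcal X$ | $\mathcal X$ | $O(\sqrt V)$ |
| Zhao et al. (2025), proof of Theorem 4 | at the comparator | $\mathcal X_{G/L}$ | $O(\sqrt V)$ |
| **Theorems 1 and 2** | within radius $r\ge0$ | $\mathcal X_\rho$, $\rho\ge0$ | $\Theta\big(\sqrt V+\log(e+\min\{d,T,\frac1{r+\rho}\})\big)$ |
| **Theorem 1, Euclidean ball** | at the comparator | $\mathcal X$ | $O(\sqrt V)$ |

The rate depends on $r$ and $\rho$ only through their sum. The stability route uses room inside the domain, the Bregman route uses room outside it, and in general a learner with neither must pay a logarithm.

**Technical Contributions.**

- **A replacement for (1).** On the domain alone, (1) can fail by an unbounded factor. We show that the loss in each direction is only logarithmic in the width of an ellipsoid inscribed at the learner's decision.
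- **A regularizer that absorbs the loss.** A maximal von Neumann entropy of covariance matrices has the required curvature, and range $O(D^2\log 2d)$, on every convex body.
- **A way to hide variation.** We modify random losses so that their gradients near the comparator ignore the randomness, while their values there retain it.

**Organization.** Section 2 gives the setup. Sections 3 and 4 present the upper and lower bounds, Section 5 gives implications, and Section 6 concludes. Proofs are in the appendices.

## 2. Problem Setup and Preliminaries

**Notations.** Norms are Euclidean, $\mathbb B$ is the closed unit ball, $\mathcal X_\rho=\mathcal X+\rho\mathbb B$, and $1/0=\infty$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. We write $x^\star$ for a minimizer of $\sum_tf_t$ over $\mathcal X$, and
$$\Lambda=\log\big(e+\min\{d,\ T,\ D/(r+\rho)\}\big).$$

**Assumption 1 (Domain).** $\mathcal X\subset\mathbb R^d$ is compact and convex, has nonempty interior and diameter $D$, and contains $0$.

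**Assumption 2 (Smoothness with Margin $\rho\ge0$).** Each $f_t$ is convex on $\mathcal X_\rho$ and has an $L$-Lipschitz gradient there. On $\mathcal X$, $\|\nabla f_t\|\le G$.

With $g_t=\nabla f_t(x_t)$ and $B_t=\mathcal D_{f_t}(u,x_t)\ge0$, we have the identity
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\langle g_t,x_t-u\rangle-\sum_{t=1}^TB_t.\tag{2}$$

## 3. Method: Optimistic Learning with Covariance Entropy

### 3.1 Requirement on the Regularizer

Fix $f$ satisfying Assumption 2 and $x,u\in\mathcal X$. Write
$$B=\mathcal D_f(u,x),\qquad \Delta=\nabla f(x)-\nabla f(u),\qquad \gamma(s)=\nabla f(u+s(x-u)).$$
Part (a) below is a continuous form of Drori's (2018) chain of inequalities along a segment.

**Lemma 1 (Segment Inequality).**

(a) $\int_0^1s\|\gamma'(s)\|^2ds\le LB$. Hence $\|\gamma(1)-\gamma(\theta)\|^2\le LB\log(1/\theta)$ for $\theta\in(0,1]$.

(b) If $\rho>0$, then $\|\Delta\|^2\le4LB\min\{\log(e+2D/\rho),\ 1+G/(L\rho)\}$.

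When $\rho=0$, we need a bound that depends on the direction. Call a matrix $S\succeq0$ *inscribed at* $y$ if $y+S\mathbb B\subseteq\mathcal X$. Define
$$Q_S(w)=w^\top\log(eDS^{-1})\,w\ \ge\ \|w\|^2$$
for $w$ in the range of $S$, and $Q_S(w)=\infty$ otherwise.

**Lemma 2 (Ellipsoidal Inequality).** If $S$ is inscribed at $y$ and $\|w\|\le D$, then
$$|\langle\Delta,w\rangle|\le\tfrac16\big(B+L\|x-y\|^2\big)+49L\,Q_S(w).$$

The term $B$ can be canceled by (2), and $\|x-y\|^2$ by stability. We therefore need a regularizer with small range whose curvature dominates $Q_S$.

### 3.2 A New Regularizer: Maximal Covariance Entropy

For a function $\Psi$, define the midpoint gap $J_\Psi(a,b)=\Psi(a)+\Psi(b)-2\Psi(\frac{a+b}2)$.

**Lemma 3.** There is a lower semicontinuous $\Psi:\mathcal X\to[0,H]$, with $H=2D^2\log(2e^2d^{3/2})$, such that for all $a,b\in\mathcal X$,
$$J_\Psi(a,b)\ge Q_S(a-b)\quad\text{for some $S$ inscribed at }(a+b)/2.$$
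If $\mathcal X$ is a Euclidean ball, one can take $H=2D^2$.

The idea is that the covariance of a distribution on $\mathcal X$ defines an ellipsoid inscribed at its mean. Moreover, mixing distributions with means $a$ and $b$ adds covariance in the direction $a-b$. We implement this with a relaxation of the set of moments, in the style of Lovász and Schrijver (1991). Let $\mathcal K=\{(\tau,\tau x):\tau\ge0,\ x\in\mathcal X\}$ and
$$\mathcal M=\big\{(x,M):\ x\in\mathcal X,\ M\succeq xx^\top,\ \operatorname{tr}M\le D^2,\ (D\pm x_i,\ Dx\pm Me_i)\in\mathcal K\ \text{ for all } i\big\}.$$
With $A=2e\sqrt d\,D^2$ and $\varphi(\mu)=\mu\log(eA/\mu)$, set
$$U(x)=\max_{M:\,(x,M)\in\mathcal M}\operatorname{tr}\varphi(M-xx^\top),\qquad\Psi=H-2U.\tag{3}$$
Spectral regularizers on moment relaxations (Christiano, 2014) and maximum-entropy regularizers (Dann et al., 2023) have been used before for other purposes.

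### 3.3 Overall Algorithm and Regret Guarantee

We run optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013), tuned as in de Rooij et al. (2014) and Orabona and Pál (2018).

**Algorithm 1.** Let $\psi(x)=\|x\|^2+(D^2/H)\Psi(x)$, $g_0=0$ and $\lambda_1=0$. In round $t$:

1. Play $x_t\in\arg\min_{x\in\mathcal X}\ \langle\sum_{s<t}g_s+g_{t-1},x\rangle+\lambda_t\psi(x)$, and observe $g_t$.
2. Compute $\hat x_t\in\arg\min_{x\in\mathcal X}\ \langle\sum_{s\le t}g_s,x\rangle+\lambda_t\psi(x)$.
3. Set $\delta_t=\max\{0,\ \langle g_t-g_{t-1},x_t-\hat x_t\rangle-\frac{\lambda_t}2J_\psi(x_t,\hat x_t)\}$ and $\lambda_{t+1}=\lambda_t+\delta_t/D^2$.

Steps 1 and 2 are convex programs over $\mathcal M$. The algorithm uses none of $L,G,T,r,\rho$.

**Theorem 1.** Under Assumptions 1 and 2, for all $T\ge1$, $u\in\mathcal X$ and $r\ge0$, Algorithm 1 satisfies
$$\mathrm{Reg}_T(u)\lesssim D\sqrt{V_T(u,r)}+LD^2\min\Big\{\Lambda,\ 1+\frac G{L\rho}\Big\}.$$
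On a Euclidean ball, using the regularizer with $H=2D^2$, it satisfies $\mathrm{Reg}_T(u)\lesssim D\sqrt{V_T(u,0)}+LD^2$, even when $\rho=0$.

## 4. Lower Bound: Hiding Variation from the Comparator

In the lower bounds, the learner may be randomized and sees the whole function $f_t$ after playing $x_t$.

**Theorem 2.** Let $L,D>0$.

(a) Let $d,T\ge1$, $r,\rho\ge0$ and $V\ge L^2D^2$, and let $\mathcal X\subset\mathbb R^d$ be the centered cube of diameter $D$. There is a distribution on loss sequences satisfying Assumption 2 (for some $G$) and $V_T(x^\star,r)\le V$, under which every learner has
$$\mathbb E\,\mathrm{Reg}_T(x^\star)\gtrsim D\sqrt V+LD^2\Lambda.$$

(b) For every $k\ge1$, there are $d,T,G$ and such a distribution with $\rho=G/(kL)$ and $V_T(x^\star,0)\le L^2D^2$, under which every learner has $\mathbb E\,\mathrm{Reg}_T(x^\star)\gtrsim kLD^2$.

Part (a) matches Theorem 1. Part (b) shows that shrinking the margin $G/L$ by a factor $k$ can multiply the regret by order $k$, which also matches Theorem 1.

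**Remark 1 (Technique).** We start from losses with a random slope $\pm a$. Near each of many well-separated vertices, we replace the loss by an affine function with the same value at the vertex and a slope independent of the sign. A bump, paid for by the comparator, restores convexity. Making the transition at a single scale needs a bump of order $a^2/L$. Spreading it over $K$ geometric scales, by the classical logarithmic cutoff, needs only $a^2/(KL)$. The repair works because the affine function lies above the loss, which is true in the cube and false just outside it.

## 5. Implications

### 5.1 Implication to Small-Gradient Bounds

For globally smooth convex losses, Gao et al. (2026, Corollary 3.1) prove regret $O(D\sqrt{G^\star_T}+LD^2)$, where $G^\star_T=\sum_t\|\nabla f_t(x^\star)\|^2$. Since $V_T(x^\star,0)\le4G_T^\star$, Theorem 1 gives $O(D\sqrt{G^\star_T}+LD^2\log(e+\min\{d,T\}))$ with smoothness on $\mathcal X$ alone. The logarithm is necessary here too.

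**Theorem 3.** For every sufficiently large $T$, there are a polytope of dimension $O(T)$ and a distribution on loss sequences satisfying Assumptions 1 and 2 with $\rho=0$ and $G^\star_T\le L^2D^2$, under which every learner has $\mathbb E\,\mathrm{Reg}_T(x^\star)\gtrsim LD^2\log T$.

### 5.2 Implication to Universal Online Learning

Let $\bar V_T=\sum_{t\ge2}\|g_t-g_{t-1}\|^2$, $\Lambda_0=\log(e+\min\{T,D/\rho\})$ and $W=3V_T(u,0)+12L^2D^2$.

**Corollary 1.** Under Assumptions 1 and 2, the following hold for any decisions and any $A_1,A_2>0$, with an absolute constant $C$.

(a) If $\mathrm{Reg}_T(u)\le A_1\sqrt{\bar V_T}+A_2-\frac12\sum_tB_t$, then $\mathrm{Reg}_T(u)\le A_1\sqrt W+CA_1^2L\Lambda_0+A_2$.

(b) If $\mathrm{Reg}_T(u)\le A_1\log(1+\bar V_T)+A_2-\frac12\sum_tB_t$, then $\mathrm{Reg}_T(u)\le A_1\log(1+W+CA_1L\Lambda_0)+A_2$.

**Remark 2.** The proof of Theorem 4 of Zhao et al. (2025) uses smoothness only to bound $\bar V_T$. Leaving $\bar V_T$ unexpanded there gives hypothesis (a) for convex losses and (b) for the other two classes. Write $V^\star=V_T(x^\star,0)$. In that paper's $O$-notation, the unmodified UniGrad++.Bregman therefore attains
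$$O\big(\sqrt{V^\star}+\Lambda_0\big),\qquad O\big(\tfrac d\alpha\log(V^\star+\Lambda_0)\big),\qquad O\big(\tfrac1\lambda\log(V^\star+\Lambda_0)\big)$$
for convex, $\alpha$-exp-concave and $\lambda$-strongly convex losses, with any margin $\rho\ge0$. By Theorem 2, the first bound is optimal up to iterated logarithms when $d\ge T$.

## 6. Conclusion

For variation measured at the comparator, extendability of the losses changes the minimax regret. Without it, the additive cost is $\Theta(LD^2\log(e+\min\{d,T\}))$ on the cube and $O(LD^2)$ on the ball. The separation does not apply to the global quantity $V_T$, which is the case $r=D$.

Two questions remain open. One is to characterize the cost for each individual convex body. The other is to attain the $\log d$ rate with a universal algorithm, since Remark 2 gives only the dimension-free part.

## Appendix A. Omitted Proofs for Section 3

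In the first two proofs, $\ell=\mathcal D_f(\cdot,x)$. This function is nonnegative, convex and $L$-smooth on $\mathcal X_\rho$. At $u_s=u+s(x-u)$, it satisfies $\ell(u_s)\le B$ and $\nabla\ell(u_s)=\gamma(s)-\gamma(1)$.

### A.1 Proof of Lemma 1

(a) For all $a,b\in\mathcal X$,
$$\|\nabla f(a)-\nabla f(b)\|^2\le L\langle\nabla f(a)-\nabla f(b),a-b\rangle$$
(Baillon and Haddad, 1977; Pérez-Aros and Vilches, 2021). Indeed, for $f\in C^2$ and interior points, the average Hessian $Z$ along the segment satisfies $0\preceq Z\preceq LI$, so $Z^2\preceq LZ$. Mollification and continuity give the general case.

The curve $\gamma$ is Lipschitz, so $\|\gamma'(s)\|^2\le L\langle\gamma'(s),x-u\rangle$ almost everywhere. Also
$$B=\int_0^1\langle\gamma(1)-\gamma(s),x-u\rangle\,ds=\int_0^1s\,\langle\gamma'(s),x-u\rangle\,ds.$$
This proves the integral bound. The second claim follows by Cauchy–Schwarz.

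(b) Assume $\Delta\ne0$ and put $\tau=\min\{\rho,\|\Delta\|/L\}$. Then
$$0\le\ell(u+\tau\Delta/\|\Delta\|)\le B-\tau\|\Delta\|+L\tau^2/2\le B-\tau\|\Delta\|/2.$$
If $\|\Delta\|\le L\rho$, this gives $\|\Delta\|^2\le2LB$, which suffices.

Otherwise it gives $\|\Delta\|^2\le2B\|\Delta\|/\rho\le4GB/\rho$. In this case also take $\theta=\|\Delta\|/(2LD)\in[\frac\rho{2D},\frac12]$. Since $\|\gamma(\theta)-\gamma(0)\|\le\|\Delta\|/2$, part (a) yields $\|\Delta\|^2\le4LB\log(2D/\rho)$. ∎

### A.2 Proof of Lemma 2

Assume $w\ne0$ and $Q=Q_S(w)<\infty$. By symmetry it suffices to bound $\langle\Delta,w\rangle$ from above.

For $k\ge0$, let $w_k$ be the projection of $w$ onto the eigenspaces of $S$ whose eigenvalues $\mu$ satisfy $2^k\le\log(eD/\mu)<2^{k+1}$. These eigenvalues exceed $\mu_k=D\exp(-2^{k+1})$. The $w_k$ are orthogonal, they sum to $w$, and $\sum_k2^k\|w_k\|^2\le Q$. Set
$$\varepsilon_k=\frac{2^{-k}}{24},\qquad\theta=\frac{\|w\|}D,\qquad s_k=\min\Big\{1,\frac{\|w\|}{\varepsilon_k\mu_k}\Big\},\qquad\nu_k=\gamma(1)-\gamma(s_k).$$
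Then $0\le\log(s_k/\theta)\le\log(24\cdot2^k)+2^{k+1}\le6\cdot2^k$, and
$$\langle\Delta,w\rangle=\underbrace{\langle\gamma(\theta)-\gamma(0),w\rangle}_{\text{Term (A)}}+\underbrace{\sum_k\langle\gamma(s_k)-\gamma(\theta),w_k\rangle}_{\text{Term (B)}}+\underbrace{\sum_k\langle\nu_k,w_k\rangle}_{\text{Term (C)}}.$$

By smoothness, Term (A) is at most $L\|w\|^2\le LQ$.

By Cauchy–Schwarz, orthogonality and Lemma 1(a),
$$\text{Term (B)}=\int_\theta^1\Big\langle\gamma'(s),\sum_{k:\,s_k\ge s}w_k\Big\rangle ds\le\sqrt{LB\sum_k\|w_k\|^2\log\frac{s_k}\theta}\le\sqrt{6LBQ}\le\frac B{16}+24LQ.$$

In Term (C), only indices with $s=s_k<1$ contribute. For such $k$, let $p=w_k/\varepsilon_k$ and $v=y-x$. Since $\|p/s\|\le\mu_k$, we have $y+p/s\in y+S\mathbb B\subseteq\mathcal X$. Therefore
$$u_s+sv+p=(1-s)u+s(y+p/s)\in\mathcal X,$$
and smoothness of $\ell$ gives
$$0\le\ell(u_s+sv+p)\le B-\langle\nu_k,sv+p\rangle+L\|v\|^2+L\|p\|^2.$$
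By Lemma 1(a), $s\|\nu_k\|\le s\sqrt{LB\log(1/s)}\le\frac12\sqrt{LB}$. Hence $s|\langle\nu_k,v\rangle|\le\frac14(B+L\|v\|^2)$. Rearranging and multiplying by $\varepsilon_k$,
$$\langle\nu_k,w_k\rangle\le\tfrac54\varepsilon_k(B+L\|v\|^2)+24L\,2^k\|w_k\|^2.$$
So Term (C) is at most $\frac5{48}(B+L\|v\|^2)+24LQ$. Adding the three terms proves the lemma. ∎

### A.3 Proof of Lemma 3

The set $\mathcal M$ is convex and compact, and contains $(x,xx^\top)$ for every $x\in\mathcal X$. So $U$ in (3) is well defined and upper semicontinuous. On $[0,A]$, $\varphi$ is nonnegative, increasing and concave. Hence $0\le U\le d\,\varphi(D^2/d)=H/2$.

**Inscribed ellipsoid.** Let $(y,M)\in\mathcal M$ and $\Sigma=M-yy^\top$. Adding $(D\mp y_i)(1,y)\in\mathcal K$ to $(D\pm y_i,Dy\pm Me_i)\in\mathcal K$ gives $(2D,\ 2Dy\pm\Sigma e_i)\in\mathcal K$. Thus $y\pm\Sigma e_i/(2D)\in\mathcal X$ for all $i$.

The convex hull of the $\pm e_i$ contains $\mathbb B/\sqrt d$, so $S=\Sigma/(2D\sqrt d)$ is inscribed at $y$. Since $\varphi'(\mu)=\log(A/\mu)$, we have $Q_S(w)=w^\top\varphi'(\Sigma)w$ on the range of $\Sigma$.

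**Midpoint gap.** Let $M_a,M_b$ attain $U(a),U(b)$. Put $y=\frac{a+b}2$, $M=\frac{M_a+M_b}2$ and $w=a-b$. Then $\Sigma=M-yy^\top=\bar\Sigma+\frac14ww^\top$, where $\bar\Sigma$ is the average of $M_a-aa^\top$ and $M_b-bb^\top$.

The range of $\Sigma$ contains $w$ and the range of $\bar\Sigma$. On that subspace, the concave function $\operatorname{tr}\varphi$ is differentiable at $\Sigma$. Its tangent inequality and concavity give
$$U(y)\ge\operatorname{tr}\varphi(\Sigma)\ge\operatorname{tr}\varphi(\bar\Sigma)+\tfrac14w^\top\varphi'(\Sigma)w\ge\frac{U(a)+U(b)}2+\tfrac14Q_S(w).$$
This is $J_\Psi(a,b)\ge Q_S(w)$.

**The ball.** Translate it to be centered at $0$, and let $\omega(x)=D^2/4-\|x\|^2$. Take $A=eD^2$, $U=\varphi\circ\omega\in[0,D^2]$ and $\Psi=2D^2-2U$. The matrix $S=(\omega(y)/D)I$ is inscribed at $y$, and $Q_S(w)=\varphi'(\omega(y))\|w\|^2$. Since $\omega(y)=\frac{\omega(a)+\omega(b)}2+\frac14\|w\|^2$, the same argument applies. ∎

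### A.4 Proof of Theorem 1

Write $w_t=x_t-\hat x_t$, $J_t=J_\psi(x_t,\hat x_t)$, $E_t=\|x_t-x_{t-1}\|^2$ and $V=V_T(u,r)$. Set $\lambda_0=\delta_0=0$. We have $0\le\psi\le2D^2$ and $J_\psi(a,b)\ge\frac12\|a-b\|^2$.

**Regret Decomposition.** If $a$ minimizes $F=\langle g,\cdot\rangle+\lambda\psi$ over $\mathcal X$, then
$$F(b)-F(a)\ge F(a)+F(b)-2F(\tfrac{a+b}2)=\lambda J_\psi(a,b).$$
Let $F_t=\langle\sum_{s\le t}g_s,\cdot\rangle+\lambda_t\psi$, with $F_0=0$ and $\hat x_0$ arbitrary. Applying this fact to the problems that define $x_t$ and $\hat x_{t-1}$, and using $\lambda_t\ge\lambda_{t-1}$, gives
$$F_t(\hat x_t)\ge F_t(x_t)+\tfrac{\lambda_t}2J_t-\delta_t,\qquad F_t(x_t)\ge\langle g_t,x_t\rangle+F_{t-1}(\hat x_{t-1})+\lambda_{t-1}J_\psi(\hat x_{t-1},x_t).$$
Sum these over $t$, and use
$$F_T(u)\ge F_T(\hat x_T),\qquad\lambda_T\psi(u)\le2\sum_t\delta_t,\qquad\tfrac12J_{t-1}+J_\psi(\hat x_{t-1},x_t)\ge\tfrac18E_t.$$
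Together with (2), this yields
$$\mathrm{Reg}_T(u)\le3\sum_{t=1}^T\delta_t-\frac18\sum_{t=2}^T\lambda_{t-1}E_t-\sum_{t=1}^TB_t.\tag{4}$$

**Gradient Variation Conversion.** Let $\Gamma\ge1$ be any finite member of the list
$$H/D^2,\quad\log(e+T),\quad\log(e+D/r),\quad\log(e+2D/\rho),\quad1+G/(L\rho).$$
We claim that, for an absolute constant $C$ and all $t\ge2$,
$$\langle g_t-g_{t-1},w_t\rangle\le v_t\|w_t\|+CL\Gamma J_t+R_t,\qquad R_t=\frac{B_t+B_{t-1}}6+LE_t+\frac{LD^2}T.\tag{5}$$
Let $\Delta_t=g_t-\nabla f_t(u)$. The vector $g_t-g_{t-1}$ is within $v_t$ of $\Delta_t-\Delta_{t-1}$.

*First choice.* Lemma 3 provides $S$ inscribed at $y=(x_t+\hat x_t)/2$ with $\|w_t\|^2\le Q_S(w_t)\le\Gamma J_t$. Apply Lemma 2 to both $\Delta_t$ and $\Delta_{t-1}$ with this $S$. Then (5) follows from $\|x_t-y\|^2+\|x_{t-1}-y\|^2\le2E_t+\|w_t\|^2$.

*Second and third choices.* For $\theta\in(0,1]$, let $u_j=u+\theta(x_j-u)$. Lemma 1(a) and AM–GM give
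$$|\langle g_j-\nabla f_j(u_j),w_t\rangle|\le\tfrac16B_j+\tfrac32L\log(1/\theta)\|w_t\|^2\qquad(j=t-1,t).$$
The remaining vector is $\nabla f_t(u_t)-\nabla f_{t-1}(u_{t-1})$. For $\theta=T^{-1/2}$, its norm is at most $v_t+2LD/\sqrt T$. For $\theta=\min\{1,r/D\}$, we have $\|u_t-u\|\le r$, so its norm is at most $v_t+L\sqrt{E_t}$. In both cases AM–GM and $\|w_t\|^2\le2J_t$ give (5).

*Last two choices.* Lemma 1(b) gives $|\langle\Delta_j,w_t\rangle|\le\frac16B_j+6L\Gamma\|w_t\|^2$ for $j=t-1,t$, which implies (5).

**Overall Regret Analysis.** Let $\lambda_\star=\max\{4C,24\}L\Gamma$, and let $\tau$ be the largest $t\in\{1,\dots,T\}$ with $\lambda_{t-1}<\lambda_\star$. In every round, $\delta_t\le D\|g_t-g_{t-1}\|\le Dv_t+2LD^2$. Hence
$$\sum_{t\le\tau}\delta_t=D^2\lambda_{\tau-1}+\delta_{\tau-1}+\delta_\tau\lesssim LD^2\Gamma+D\sqrt V.$$

For $t>\tau$ we have $\lambda_t\ge\lambda_{t-1}\ge\lambda_\star$. So (5) gives $\delta_t\le\max\{0,v_t\|w_t\|-\lambda_t\|w_t\|^2/8\}+R_t$. Therefore $\delta_t\le\beta_t+R_t$, where $\beta_t=\min\{\delta_t,\ Dv_t,\ 2v_t^2/\lambda_t\}$. Since $\sum_{\tau<s<t}\beta_s\le D^2\lambda_t$,
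$$\Big(\sum_{t>\tau}\beta_t\Big)^2\le\sum_{t>\tau}\big(\beta_t^2+2\beta_tD^2\lambda_t\big)\le5D^2V.$$

Finally, $3\sum_{t>\tau}R_t\le\sum_tB_t+3L\sum_{t>\tau}E_t+3LD^2$. The negative terms in (4) cancel the first two sums, because $\lambda_{t-1}\ge24L$ for $t>\tau$. Thus $\mathrm{Reg}_T(u)\lesssim D\sqrt V+LD^2\Gamma$.

Choosing the smallest $\Gamma$, and noting that $\min\{D/r,D/\rho\}\le2D/(r+\rho)$, proves the first claim. On the ball, take $\Gamma=H/D^2=2$. ∎

## Appendix B. Omitted Proofs for Section 4

### B.1 The Loss Functions

Fix $K\ge1$, and let
$$n=\lceil64e^{2K}\rceil,\qquad h=n^{-1/2},\qquad s_1=\tfrac18,\qquad s_0=e^{-K}s_1\ge h.$$
Write points of the cube $\mathcal C=[-h,h]^{7n}$ as $x=(z,y)\in\mathbb R^n\times\mathbb R^{6n}$.

**Separated vertices.** For $\sigma\in\{\pm1\}^n$, choose $\xi_\sigma\in\{\pm1\}^{6n}$ with pairwise inner products at most $3n$. The greedy Gilbert–Varshamov choice succeeds, since by Hoeffding's inequality each vector excludes at most a fraction $e^{-3n/4}<2^{-n}$ of the candidates. Define
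$$u_\sigma=h(\sigma,\xi_\sigma),\qquad s_\sigma(x)=1-\frac{\langle\xi_\sigma,y\rangle}{6nh}.$$
Then $\|\nabla s_\sigma\|\le1$, $s_\sigma\ge0$ on $\mathcal C$, and $s_\sigma(u_\sigma)=0$.

For $\sigma\ne\sigma'$ we have $\|\xi_\sigma+\xi_{\sigma'}\|_1\le9n$, so $s_\sigma+s_{\sigma'}\ge\frac12$ on $\mathcal C$. Since $h<\frac18$, the *caps* $\{s_\sigma\le s_1\}$ are disjoint even in $\mathcal C_h$.

**Cutoff.** Let $\chi(s)=\sin^2\big(\frac\pi{2K}\log\frac s{s_0}\big)$ on $[s_0,s_1]$, with $\chi=0$ to the left and $\chi=1$ to the right. It is $C^1$. On $(s_0,s_1)$, differentiation gives
$$0\le\chi'\le\frac2{Ks},\qquad\frac{(\chi')^2}\chi\le\frac{10}{K^2s^2},\qquad-\frac7{Ks^2}\le\chi''\le\frac5{K^2s^2}.\tag{6}$$

**Bump.** Given $b''\ge0$ supported on $[s_0,s_1]$, let $b(s)=\int_s^\infty(\tau-s)b''(\tau)\,d\tau\ge0$ and $\kappa=\int b''$. Then $b(s)=b(0)-\kappa s$ for $s\le s_0$.

**Loss.** For a coordinate $i\le n$, an amplitude $a\ge0$ and a sign $\zeta$, put
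$$q(z_i)=\tfrac12z_i^2+\zeta az_i,\qquad p_\sigma(z_i)=q(\sigma_ih)-q(z_i)+a(h-\sigma_iz_i),\tag{7}$$
$$f(x)=q(z_i)+\sum_\sigma\Big[\big(1-\chi(s_\sigma(x))\big)\,p_\sigma(z_i)+b(s_\sigma(x))\Big].\tag{8}$$
Outside the caps, $f=q(z_i)$. Where $s_\sigma\le s_0$, $f$ is affine:
$$f(x)=\tfrac12h^2+\zeta a\sigma_ih+a(h-\sigma_iz_i)+b(0)-\kappa s_\sigma(x).\tag{9}$$
Where $s_0<s_\sigma<s_1$, its Hessian in the variables $(z_i,s_\sigma)$ is
$$\begin{pmatrix}\chi&-\chi'p_\sigma'\\-\chi'p_\sigma'&b''-\chi''p_\sigma\end{pmatrix}.$$
This matrix is positive semidefinite with trace at most $2$, provided that
$$\frac{(\chi'p_\sigma')^2}\chi\ \le\ b''-\chi''p_\sigma\ \le\ 1.\tag{10}$$
The map $x\mapsto(z_i,s_\sigma)$ is affine and $1$-Lipschitz. Also, $f$ is $C^1$ everywhere and $C^2$ off finitely many hyperplanes. So $f$ is convex and $2$-smooth on any convex body in $\mathcal C_h$ on which (10) holds whenever $s_0<s_\sigma<s_1$.

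### B.2 Proof of Theorem 2

We use Khintchine's inequality $\mathbb E|\sum_j\zeta_ja_j|\ge(\frac12\sum_ja_j^2)^{1/2}$ for independent uniform signs (Szarek, 1976).

**Parameters.** For an integer $m\ge1$, take
$$K=16000m,\qquad\epsilon=6\sqrt m\,h,\qquad\rho_0=\frac\epsilon K\le\frac h{2000},\qquad b''(s)=\frac{220\rho_0^2}{s^2}\ \text{ on }[s_0,s_1].$$
Then $b(0)=220\epsilon^2/K$ and $\kappa\le220\rho_0^2/h\le h$. All amplitudes will lie in $[0,\epsilon]$.

**Convexity and Smoothness.** For $|z_i|\le h$,
$$p_\sigma(z_i)=\tfrac12(h^2-z_i^2)+(1+\zeta\sigma_i)\,a\,(h-\sigma_iz_i)\ge0.$$
On $\mathcal C_{\rho_0}$ we have $|p_\sigma'|\le4\epsilon$. Since $p_\sigma(\sigma_ih)=0$, it follows that $|p_\sigma|\le12\epsilon h\le12\epsilon^2$ there. Nonnegativity on $[-h,h]$ also gives $p_\sigma\ge-4\epsilon\rho_0$.

Treating the two signs of $p_\sigma$ separately in (6), we obtain
$$\chi''p_\sigma\le\frac{60\rho_0^2}{s^2},\qquad\frac{(\chi'p'_\sigma)^2}\chi\le\frac{160\rho_0^2}{s^2},\qquad b''-\chi''p_\sigma\le\frac{220\rho_0^2+84h\rho_0}{h^2}\le1.$$
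So (10) holds on $\mathcal C_{\rho_0}$.

On $\mathcal C$, the partial derivatives of $f$ in $z_i$ and $s_\sigma$ have magnitude at most $6\epsilon$ and $24\epsilon/K+\kappa\le\epsilon$, respectively. Hence Assumption 2 holds with $L=2$, $G=8\epsilon$ and margin $\rho_0$.

**Loss Sequence.** Let $N=2mn$ and $T\ge2N$. Split the first $N$ rounds into $n$ blocks of length $2m$. In round $j$ of block $i$, use (8) with coordinate $i$, a fresh uniform sign $\zeta_{ij}$, and amplitude
$$a_j=\epsilon\min\{j,\ 2m-j\}/m.$$
Then choose $\sigma$ so that $\sigma_i\sum_j\zeta_{ij}a_j\le0$ for every $i$. Use $f_t=\kappa s_\sigma$ in all remaining rounds.

**Comparator and Variation.** By (9), within distance $\rho_0$ of $u_\sigma$ the gradient is $-a_j\sigma_ie_i-\kappa\nabla s_\sigma$ in the first $N$ rounds. Afterwards it is $\kappa\nabla s_\sigma$. So for $x\in\mathcal C$,
$$\Big\langle\sum_t\nabla f_t(u_\sigma),\,x-u_\sigma\Big\rangle=\sum_{i,j}a_j(h-\sigma_iz_i)+(T-2N)\kappa s_\sigma(x)\ge0.$$
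Thus $u_\sigma$ is a minimizer of the total loss. Consecutive amplitudes differ by $\epsilon/m$ and $a_{2m}=0$, so
$$V_T(u_\sigma,\rho_0)\le N(\epsilon/m)^2+5\kappa^2\le77.$$

**Regret.** In the first $N$ rounds, $f_t\ge q\ge\zeta az_i$ on $\mathcal C$, and the current sign is independent of $x_t$. Later losses are nonnegative. So the learner's expected total loss is nonnegative.

Since $\sum_ja_j^2\ge\frac23m\epsilon^2$, Khintchine's inequality gives $\mathbb E|\sum_j\zeta_{ij}a_j|\ge\epsilon\sqrt m/2$. By (9),
$$\mathbb E\sum_tf_t(u_\sigma)\le N\Big(\frac{h^2}2+\frac{220\epsilon^2}K\Big)-\frac{nh\epsilon\sqrt m}2=m+\frac{15840m^2}K-3m\le-m.$$
The expected regret is therefore at least $m$.

**General Parameters.** For $d\ge7n$, let $l=\lfloor d/(7n)\rfloor$. Let $P:\mathbb R^d\to\mathbb R^{7n}$ sum disjoint groups of $l$ coordinates and divide by $\sqrt l$. Its rows are orthonormal, and it maps the cube $[-h/\sqrt l,h/\sqrt l]^d$ onto $\mathcal C$. So the losses $f_t\circ P$ retain all the properties above.

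This cube has squared diameter $D^2\in[28,56]$. Hence the variation is at most $L^2D^2$ and the expected regret is at least $mLD^2/112$. Rescaling arguments and values gives any prescribed $L$ and $D$. It preserves these two inequalities and the ratios $r/D$, $\rho/D$ and $G/(L\rho)$.

The construction needs $d\ge7n$, $T\ge4mn$ and $D/(r+\rho)\ge8/\rho_0$. Each threshold is at most $e^{C'm}$ for an absolute constant $C'$. So once $\Lambda$ exceeds an absolute constant, we may take $m\gtrsim\Lambda$, which gives regret $\gtrsim LD^2\Lambda$.

Next consider the standard linear losses $f_t(x)=\zeta_t\sqrt{V/(4T)}\,\langle\mathbf 1/\sqrt d,x\rangle$. They have variation at most $V$ for every $r$ and admit every margin. By Khintchine's inequality they force regret $\gtrsim D\sqrt V\ge LD^2$. This also covers bounded $\Lambda$, and the better of the two distributions proves (a).

For (b), note that $\rho_0=G/(64000\,mL)$. If $k\ge64000$, take $m=\lfloor k/64000\rfloor$. For smaller $k$, use the linear losses with $V=L^2D^2$. ∎

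## Appendix C. Omitted Proofs for Section 5

### C.1 Proof of Theorem 3

Use Appendix B.1 with $K\ge10^4$, on the polytope
$$\mathcal X=\{x\in\mathcal C:\ |z_i-h\sigma_i|\le4h\,s_\sigma(x)\ \text{ for all } i,\sigma\}.$$
It contains a neighborhood of $0$. It also contains every $u_\sigma$, because $s_{\sigma'}(u_\sigma)\ge\frac12$ for $\sigma'\ne\sigma$. Its diameter lies in $[2,2\sqrt7]$.

Delete the term $a(h-\sigma_iz_i)$ from (7), and hence from (9). The Hessian formula is unchanged. Take
$$a=Kh/1000,\qquad b''(s)=h^2(10^{-4}s^{-2}+s^{-1})\ \text{ on }[s_0,s_1].$$
On $\mathcal X$ we now have $|p'_\sigma|\le2a$ and $|p_\sigma|\le8ah\,s_\sigma$. By (6),
$$\frac{(\chi'p_\sigma')^2}\chi\le\frac{4\cdot10^{-5}h^2}{s^2},\qquad|\chi''p_\sigma|\le\frac{0.056\,h^2}s.$$
Since $s\ge h$ and $h\le\frac18$, condition (10) holds. Moreover, $b(0)\le h^2(10^{-4}K+\frac18)$ and $\kappa\le10^{-4}h+Kh^2\le h$.

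In round $i\le n$, use coordinate $i$ and a fresh sign $\zeta_i$. Set $\sigma=-\zeta$, use $\kappa s_\sigma$ for the next $n$ rounds, and use zero losses afterwards.

The gradients at $u_\sigma$ are $-\kappa\nabla s_\sigma$ for $n$ rounds and $\kappa\nabla s_\sigma$ for $n$ rounds. They sum to zero, so $u_\sigma$ is a minimizer, and $G^\star_T\le2n\kappa^2\le2\le L^2D^2$.

For fixed $\sigma$ and $|z_i|\le h$, averaging over the current sign gives $\mathbb E\,q\ge0$ and $\mathbb E\,p_\sigma=\frac12(h^2-z_i^2)\ge0$. So the learner's expected loss is nonnegative. The comparator's loss is
$$n\big(\tfrac12h^2-ah+b(0)\big)\le\tfrac58-9\cdot10^{-4}K\le-K/2000.$$
The only constraint is $T\ge2n$, which permits $K\gtrsim\log T$ for large $T$. ∎

### C.2 Proof of Corollary 1

With $\Delta_t=g_t-\nabla f_t(u)$, we have $\bar V_T\le3V_T(u,0)+6\sum_t\|\Delta_t\|^2$. Lemma 1(a) with $\theta=T^{-1/2}$ gives
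$$\|\Delta_t\|^2\le LB_t\log T+2L^2D^2/T.$$
Taking the better of this and Lemma 1(b), we get $\bar V_T\le W+cB$, where $B=\sum_tB_t$ and $c\lesssim L\Lambda_0$. The two claims follow from
$$A_1\sqrt{W+cB}-\tfrac B2\le A_1\sqrt W+\tfrac12cA_1^2,\qquad A_1\log(1+W+cB)-\tfrac B2\le A_1\log(1+W+2cA_1).\qquad∎$$
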